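# Sparse PCA via Rank Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of extracting $k$ sparse components with disjoint supports and maximum total variance from a $d\times d$ covariance matrix. Asteris, Papailiopoulos, Kyrillidis and Dimakis approximate it within a factor $1-\epsilon$ in time exponential in $rk$, where $r$ is the rank of the matrix. We show that the rank can be replaced by the *rank-width* $w$. This parameter never exceeds $r$, and it is constant for many covariance matrices of full rank. Our algorithm is deterministic and runs in time $(\log(2d)/\epsilon)^{O(wk)}$ times a fixed polynomial. For fixed $w$ and $\epsilon$, a variant runs in quasi-polynomial time for any number of components. On inputs of rank $r$, we also halve the exponent of $1/\epsilon$ in the earlier bound. Exact optimization, which is tractable at fixed rank and fixed $k$, is NP-hard already for $w=1$ and $k=2$.

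## 1 Introduction

Sparse PCA looks for directions of large variance that involve few variables. When several directions are wanted, one can require that no variable appear in two of them.

Call a matrix *disjoint* if each row has at most one nonzero entry. Given a $d\times d$ positive semidefinite (PSD) matrix $A$, with $d\ge2$, and positive integers $s,k$ with $sk\le d$, the problem is to attain

$$\mathsf{OPT}=\max_{X\in\mathcal X_k}\operatorname{Tr}(X^\top AX).\tag{1}$$

Here $\mathcal X_k$ is the set of disjoint $d\times k$ matrices whose columns satisfy $\|X^j\|_2=1$ and $\|X^j\|_0\le s$. Solutions with exactly $s$ nonzeros per column are obtained by an arbitrarily small perturbation.

The main theorem of Asteris et al. [1] gives a $(1-\epsilon)$-approximation for matrices of rank $r$, using an eigendecomposition and $O((4/\epsilon)^{rk}\,d\,(sk)^2)$ further operations. Later exact algorithms [2, 3] are also exponential in both $r$ and $k$. Low rank is a fragile assumption: adding independent noise to each variable raises the rank to $d$.

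We show that only the ranks of certain off-diagonal blocks matter. The *cut rank* of $U\subseteq[d]$ is

$$\rho_A(U)=\operatorname{rank}A[U,\,[d]\setminus U].$$

A *rank decomposition* is a tree with leaf set $[d]$ whose inner vertices have degree three. Each edge splits the leaves into two sets, and the width of the tree is the largest cut rank of such a set. The *rank-width* $\operatorname{rw}(A)$ is the least width of a rank decomposition. This is the parameter of Oum and Seymour [6], taken over the reals.

Always $\operatorname{rw}(A)\le\operatorname{rank}A$. The table shows how large the gap can be (see Lemma 8).

| Covariance matrix | Rank | Rank-width |
|---|---|---|
| Diagonal plus rank $r$ (factor model) | up to $d$ | $\le r$ |
| Bandwidth or treewidth $t$, plus rank $r$ | up to $d$ | $\le t+r+1$ |
| Gaussian graphical model of treewidth $t$, with any set of variables hidden | $d$ | $\le t+1$ |

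Throughout, the input is rational and has bit length $N$. Components are output as integer vectors, to be normalized. Logarithms are in base two, all hidden constants are absolute, and

$$\Lambda=\log(2d)/\epsilon .$$

**Our Contributions**

1. We approximate (1) within $1-\epsilon$ in time $\Lambda^{O(wk)}\operatorname{poly}(N)$ on every PSD matrix of rank-width at most $w$. No decomposition needs to be supplied, and nothing is assumed about the spectrum or the sparsity. We know of no earlier approximation scheme for this class, even for $k=1$.
2. We obtain the same guarantee in time $\exp((w\Lambda)^{O(w)})\operatorname{poly}(N)$, for every $k$. The exponential dependence on the rank and on the number of components are thus removed together.
3. For a rank-$r$ signal plus noise of rank-width $w$, we obtain time $(8/\sqrt\epsilon)^{rk}\Lambda^{O(wk)}\operatorname{poly}(N)$. Without noise the time is $(8/\sqrt\epsilon)^{rk}\operatorname{poly}(N)$.
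4. We show that at rank-width one, exact optimization is NP-hard for $k=2$. For unbounded $k$, no fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$.

## 2 Sparse PCA through Rank Decompositions

The algorithm builds solutions on larger and larger blocks of variables, keeping a short list for each block. A block of small cut rank interacts with the other variables through a few linear forms, so most partial solutions on it can be replaced by others. The difficulty is that a solution meets up to $sk$ blocks, and errors from all of them add up. We measure each error in a norm generated by the partial solutions themselves. The errors of a whole level then combine into an average of nearly feasible solutions, whose values are bounded in terms of $\mathsf{OPT}$.

**Blocks.** A *hierarchy* of height $h$ is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_h$ of $[d]$. The first consists of singletons, the last is $\{[d]\}$, and each block of $\mathcal P_\ell$ is the union of one or two blocks of $\mathcal P_{\ell-1}$. Its width is the largest cut rank of a block.

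**Lemma 1.** *If $\operatorname{rw}(A)\le w$ and $w\ge1$, a hierarchy of height $O(\log d)$ and width at most $16w$ can be computed from $A$ in time $2^{O(w)}\operatorname{poly}(N)$.*

For use in Section 3, we allow component $j$ its own PSD matrix $A_j$, and write

$$q(X,Y)=\sum_{j=1}^k (X^j)^\top A_jY^j,\qquad q(X)=q(X,X),\qquad \mathsf{OPT}=\max_{X\in\mathcal X_k}q(X).$$

Problem (1) is the case $A_1=\dots=A_k=A$. Fix a hierarchy of height $h=O(\log d)$ whose width for every $A_j$ is at most $\omega$, where $1\le\omega\le d$. Set

$$\delta=\frac1{\lceil 15/\epsilon\rceil},\qquad \eta=\frac{\delta}{4h},\qquad M=\frac d\delta .$$

Let $X_U$ denote $X$ with the rows outside $U$ set to zero. Let $\mathcal F$ be the set of real disjoint $d\times k$ matrices satisfying

$$\|X^j\|_0\le(1+\delta)s,\qquad \|X^j\|_2^2\le(1+\delta)M^2\qquad\text{for all }j.$$

These are the nearly feasible solutions, scaled by $M$.

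**Candidates.** A *candidate on $U$* is a disjoint $d\times k$ matrix $X=X_U$ with integer entries in $[-M,M]$. For $t\ge1$, let $\lceil t\rceil_\eta$ be the least integer power of $1+\eta$ that is at least $t$, and put $\lceil0\rceil_\eta=0$. The *type* of column $j$ is

$$(a_j,b_j)=\bigl(\lceil\|X^j\|_0\rceil_\eta,\ \lceil\|X^j\|_2^2\rceil_\eta\bigr).$$

There are $O(\log(dM)/\eta)^2=\Lambda^{O(1)}$ column types. The type of $X$ is the sequence of its column types.

For a real matrix $Z=Z_U$, define its *signature* by

$$\sigma_U(Z)=[A_1Z^1,\dots,A_kZ^k]_{[d]\setminus U}.$$

This is a linear map whose range has dimension at most $\omega k$.

For a candidate $X$ on $U$, let $\mathcal Z_U(X)$ be the set of real disjoint matrices $Z=Z_U$ with $\|Z^j\|_0\le a_j$ and $\|Z^j\|_2^2\le b_j$ for all $j$. Put

$$K_U(X)=\operatorname{conv}\sigma_U(\mathcal Z_U(X)).$$

This set is symmetric about the origin, and depends on $X$ only through its type. We say that a candidate $Y$ on $U$ *covers* $X$ if they have the same type and

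$$q(Y)\ge q(X),\qquad \sigma_U(Y-X)\in\eta K_U(X).\tag{2}$$

Every candidate covers itself. The next lemma lets us make replacements on all blocks at once, at a cost independent of their number.

**Lemma 2.** *Let $\mathcal P$ be a partition of $[d]$, and let $X,Y$ be candidates on $[d]$ such that $Y_U$ covers $X_U$ for every $U\in\mathcal P$. Suppose $\|X^j\|_0\le\beta s$ and $\|X^j\|_2^2\le\beta M^2$ for all $j$, where $\beta(1+\eta)\le1+\delta$. Then $Y$ satisfies these two bounds with $\beta(1+\eta)$ in place of $\beta$, and*

$$q(Y)\ge q(X)-20\eta M^2\,\mathsf{OPT}.$$

**Lists.** Each block $U$ receives a list $\mathcal L_U$ of candidates, which represents a set $\mathcal L_U^*$. In Section 2.1 this set is the list itself. In Section 2.2 it consists of all column permutations of members of the list.

A merge of the lists of $U'$ and $U''$ into a list for $U=U'\cup U''$ is *valid* if the following holds. For all $X'\in\mathcal L^*_{U'}$ and $X''\in\mathcal L^*_{U''}$, there are candidates $Y'$ covering $X'$ and $Y''$ covering $X''$ such that some member of $\mathcal L_U^*$ covers $Y'+Y''$.

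> **Algorithm 1: Sparse PCA over a hierarchy**
>
> 1. For each $i\in[d]$, let $\mathcal L_{\{i\}}$ contain all $2kM+1$ candidates on $\{i\}$.
> 2. For $\ell=1,\dots,h$ and each new block $U=U'\cup U''$ of $\mathcal P_\ell$, compute $\mathcal L_U$ by a valid merge.
> 3. Choose $Y\in\mathcal L_{[d]}\cap\mathcal F$ maximizing $q$.
> 4. In each column $y=Y^j$ with more than $s$ nonzeros, retain the $s$ nonzero entries with the largest $y_i(A_jy)_i$.
> 5. Normalize the nonzero columns, replace the zero columns by distinct unused coordinate vectors, and output the result $\overline X$.

Using Lemma 1 and the two merges described below, we obtain our main result.

**Theorem 1.** *Let $A$ be a $d\times d$ PSD matrix of rank-width at most $w$, where $w\ge1$. For any $s,k$ with $sk\le d$ and any $\epsilon\in(0,1)$, one can deterministically compute $\overline X\in\mathcal X_k$ with*

$$\operatorname{Tr}(\overline X^\top A\overline X)\ge(1-\epsilon)\,\mathsf{OPT}$$

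*in time*

$$\min\Bigl\{\Lambda^{O(wk)},\ \exp\bigl((w\Lambda)^{O(w)}\bigr)\Bigr\}\cdot\operatorname{poly}(N).$$

*Neither $w$ nor a decomposition is part of the input.*

Since $(\log 2d)^m\le 2d\,(2m)^m$, the first bound is at most $(2wk/\epsilon)^{O(wk)}\operatorname{poly}(N)$. So, as in [1], the degree of the polynomial does not depend on any parameter. For fixed $w$ and $k$ the scheme is fully polynomial.

When $w$ is comparable to the rank, the first bound is larger than that of [1]. Theorem 2 addresses that case.

### 2.1 Merging via Convex Packing

> **Algorithm 2: Merge for few components**
>
> 1. Form all sums $X'+X''$ with $X'\in\mathcal L_{U'}$ and $X''\in\mathcal L_{U''}$, and divide them into classes by type.
> 2. For each class $\mathcal C$, put $K=\operatorname{conv}\{\pm\sigma_U(X):X\in\mathcal C\}$.
> 3. Scan $\mathcal C$ in order of nonincreasing $q$. Keep $X$ unless $\sigma_U(Y-X)\in\eta K$ for some $Y\in\mathcal C$ already kept.

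**Lemma 3.** *Algorithm 2 is a valid merge with $\mathcal L^*=\mathcal L$. It keeps $\Lambda^{O(\omega k)}$ candidates, and runs in time polynomial in $N$, $\Lambda$ and the lengths of the input lists.*

### 2.2 Merging via Grouped Components

Now suppose all $A_j$ equal $A$. The components are then interchangeable, and $\sigma_U$ acts in the same way on each column. For a map $\varphi:[k]\to[k]$, let $X^\varphi$ be the matrix whose $j$th column is $X^{\varphi(j)}$.

**Lemma 4.** *For any candidate $X$ on a block $U$, one can partition the columns into at most $G=(\omega\Lambda)^{O(\omega)}$ groups, each of a single type, such that*

$$\sigma_U(X^\varphi-X)\in\tfrac\eta3K_U(X)$$

*whenever $\varphi$ maps every index into its own group. This takes time $d^{O(\omega)}\operatorname{poly}(N,\Lambda)$.*

We use these groups to summarize a candidate. A *spanner* of a finite family of vectors is a linearly independent subfamily in which every member has coordinates in $[-1,1]$ [11]. By Cramer's rule, a basis of maximum volume chosen from the family is a spanner. If all the vectors vanish, the spanner is empty.

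Fix a spanner of $\{\sigma_U(e_i):i\in U\}$. The *cell* of a column $x$ is obtained by writing $\sigma_U(x)$ in this basis and rounding each coordinate down to a multiple of $\eta/(3\omega k)$. Choose a *leader* column in each group. The *profile* of $X$ is the multiset, over its groups, of the triples (column type, group size, cell of the leader).

> **Algorithm 3: Merge for many components**
>
> 1. For each $X'\in\mathcal L_{U'}$ and $X''\in\mathcal L_{U''}$, enumerate the nonnegative integer tables $(n_{gg'})$ whose row sums are the group sizes of $X'$ and whose column sums are those of $X''$.
> 2. For each table, form one sum $X'+X''\Pi$, where the permutation $\Pi$ aligns exactly $n_{gg'}$ columns of group $g'$ of $X''$ with columns of group $g$ of $X'$.
> 3. Compute the groups and profile of every sum. For each profile, keep one sum maximizing $q$.

**Lemma 5.** *Algorithm 3 is a valid merge when $\mathcal L^*$ is the closure of $\mathcal L$ under column permutations. It keeps $\exp((\omega\Lambda)^{O(\omega)})$ candidates. Its running time is a factor of the same form times a polynomial in $N$ and the lengths of the input lists.*

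## 3 Sparse PCA on Structured Sketches

When a low-rank part of the matrix is given explicitly, it can be handled by a net, as in [1], with no factor $\log d$ in the base. The sum of a low-rank matrix and a matrix of small rank-width can also serve as a sketch of an arbitrary input.

**Theorem 2.** *Let $A$ be PSD. Suppose we are given $\overline A=VV^\top+B$ through a $d\times r$ matrix $V$ and a PSD matrix $B$ with $\operatorname{rw}(B)\le w$, where $r,w\ge1$. One can compute $\overline X\in\mathcal X_k$ with*

$$\operatorname{Tr}(\overline X^\top A\overline X)\ge(1-\epsilon)\,\mathsf{OPT}-2k\|A-\overline A\|_2$$

*in time $(8/\sqrt\epsilon)^{rk}\Lambda^{O(wk)}\operatorname{poly}(N)$. If $B=0$, the factor $\Lambda^{O(wk)}$ can be omitted.*

The case $A=VV^\top$, $B=0$ is the setting of the main theorem of [1], and the exponent of $1/\epsilon$ drops from $rk$ to $rk/2$.

Theorem 1 also gives purely multiplicative guarantees for some classes of unbounded rank-width. The *graph* of a symmetric matrix has an edge for each nonzero off-diagonal pair.

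**Corollary 1.** *Suppose a PSD matrix $A$ is given as the sum of a symmetric matrix of rank $r$ and a symmetric matrix with a planar graph. Then (1) can be approximated within $1-\epsilon$ in time $\Lambda^{O(k(r+1/\epsilon))}\operatorname{poly}(N)$.*

## 4 Related Work

The closest results assume low rank. The single-component problem is solved exactly at fixed rank in [12], and [1] gives the approximation scheme for (1) discussed above. Del Pia [2] solves (1) exactly by examining $O((kd)^{k^2(r^2+r)/2})$ supports. Han, Li and Li [3] reduce this to $O((d(k+1)^2)^{k(r^2+r+2)/2-1})$. Del Pia and Zhou [4] give a fully polynomial scheme for orthogonal components with overlapping supports, again at fixed $r$ and $k$.

On general matrices there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even for $k=1$ [5]. The dependence on $w$ in Theorem 1 therefore cannot be made polynomial under that assumption.

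Other work exploits zeros in the matrix. Examples are block-diagonal approximations for sparse PCA [13], and convex quadratic minimization with indicator variables on banded matrices and structured graphs [14, 15]. Matrices of small rank-width can be both dense and of full rank.

Several of our ingredients are borrowed. Comparing partial solutions by their effect across a cut is standard for rank-width over finite fields [10]. Balanced rank decompositions appear in [8]. Geometric rounding on a tree of logarithmic height is used by Lampis [9], and by Del Pia and Zhou [4] for a linear subproblem of sparse PCA. In Theorem 2, the net reduction and the sketch bound follow [1], and the mesh $\sqrt\epsilon$ is familiar from diameter approximation [16]. Corollary 1 uses Baker's shifting technique [17]. The new steps are the covering relation (2), the simultaneous replacement in Lemma 2, and the grouping in Lemma 4.

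## 5 Hardness at Rank-Width One

The exact algorithms of [2, 3] do not extend to bounded rank-width, and a fully polynomial scheme requires a bound on $k$.

**Theorem 3.** *Restrict (1) to sums of a nonnegative diagonal matrix and a PSD matrix of rank one. For $k=2$, exact optimization is NP-hard. For $s=3$ and $k$ part of the input, no $(1-\epsilon)$-approximation runs in time $\operatorname{poly}(N,1/\epsilon)$ unless $\mathrm P=\mathrm{NP}$.*

## 6 Conclusions

Sparse PCA with disjoint supports can be approximated arbitrarily well whenever the variables can be split recursively along cuts of small rank. The rank of the whole matrix may be as large as $d$. Our results are theoretical, and we have not optimized the constants. We leave open whether $\log d$ can be removed from the first bound of Theorem 1, and whether the second bound can be made polynomial for fixed $w$ and $\epsilon$.

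# Supplemental Material

## 7 On the Limits of Low-Rank Sketches – An Example

Take arbitrary $u_1,\dots,u_d\in[1,2]$ and put $A_{ij}=u_iu_j2^{-|i-j|}$. Every singleton and every proper prefix of $[d]$ has cut rank one, so $\operatorname{rw}(A)=1$.

The Toeplitz matrix $(2^{-|i-j|})$ has symbol $3/(5-4\cos\theta)\in[1/3,3]$. Hence the eigenvalues of $A$ lie in $[1/3,12]$, and $\mathsf{OPT}\le12k$. Every sketch $\overline A$ of rank below $d$ therefore has

$$2k\|A-\overline A\|_2\ge 2k/3\ge\mathsf{OPT}/18.$$

The spectral error bound for low-rank sketches cannot certify a ratio above $17/18$ here, whereas Theorem 1 applies with $w=1$.

## 8 Construction of the Hierarchy

*Proof of Lemma 1.* The function $\rho_A$ is symmetric, vanishes on $\emptyset$, and is at most one on singletons. It is submodular by the standard inequality

$$\operatorname{rank}A[I,J]+\operatorname{rank}A[I',J']\ge\operatorname{rank}A[I\cap I',J\cup J']+\operatorname{rank}A[I\cup I',J\cap J'].$$

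For any integer-valued function with these properties and any $t$, the algorithm of Oum and Seymour [6] either finds a decomposition of width at most $3t+1$ or certifies that none has width at most $t$. It uses $2^{O(t)}\operatorname{poly}(d)$ time and function evaluations; see [7, Theorem 5.3]. Trying $t=1,2,\dots$ gives a tree $\mathcal T$ of width at most $3w+1\le4w$, with fewer than $2d$ vertices.

A *piece* is a subtree of $\mathcal T$ with at most two edges leaving it. Its *label set* consists of the leaves of $\mathcal T$ that it contains. The complement of a label set is the union of at most two sides of edges of $\mathcal T$. So a label set has cut rank at most $8w$.

Starting from $\mathcal T$, split each piece with at least two labels as follows. Let $g$ be a centroid of the piece.

- If at most one edge leaves the piece, delete $g$. The components are pieces of at most half the size.
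- Otherwise, consider the path joining the inner endpoints of the two leaving edges, and delete its vertex nearest to $g$. No component contains both endpoints, so all components are pieces. Those not containing $g$ have at most half the size. A component containing $g$ contains neither endpoint, so only one edge leaves it.

Sizes thus halve within every two rounds, and there are $O(\log d)$ rounds. Each round splits a label set into at most three nonempty sets, where a deleted leaf forms a singleton. Replace a three-way split by two binary splits. The intermediate set has cut rank at most $16w$, by submodularity. Repeating singletons down to the deepest level gives the hierarchy. ∎

## 9 Proofs

### 9.1 Simultaneous Replacement – Proof of Lemma 2

Choose any $Z_U\in\mathcal Z_U(X_U)$ for each $U\in\mathcal P$, and put $Z=\sum_UZ_U$. This matrix is disjoint, and

$$\|Z^j\|_0\le\sum_U\lceil\|X_U^j\|_0\rceil_\eta\le(1+\eta)\|X^j\|_0.$$

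Likewise $\|Z^j\|_2^2\le(1+\eta)\|X^j\|_2^2$. Every such $Z$ therefore belongs to $\mathcal F$. Both $X$ and $Y$ have this form, which proves the first assertion.

The interaction between different blocks is the symmetric bilinear form

$$o(Z,W)=q(Z,W)-\sum_Uq(Z_U,W_U)=\sum_U\operatorname{Tr}\bigl(\sigma_U(Z_U)^\top W\bigr).\tag{3}$$

Put $Q=5M^2\mathsf{OPT}$. By Lemma 7(b) and Cauchy–Schwarz, $|q(Z,W)|\le Q$ for $Z,W\in\mathcal F$. For independent uniform signs $\xi_U$,

$$\sum_Uq(Z_U,W_U)=\mathbb E\,q\Bigl(\sum_U\xi_UZ_U,\ \sum_U\xi_UW_U\Bigr).$$

Since $\mathcal F$ is closed under changing the signs of rows, it follows that

$$|o(Z,W)|\le2Q\qquad\text{for all }Z,W\in\mathcal F.\tag{4}$$

By (2), each block has a finitely supported random matrix $Z_U\in\mathcal Z_U(X_U)$ with $\sigma_U(Y_U-X_U)=\eta\,\mathbb E\,\sigma_U(Z_U)$. Let $Z=\sum_UZ_U$, which always lies in $\mathcal F$. Using (2), (3) and (4),

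$$
\begin{aligned}
q(Y)-q(X)&=\sum_U\bigl(q(Y_U)-q(X_U)\bigr)+o(Y-X,Y+X)\\
&\ge\eta\,\mathbb E\bigl[o(Z,Y)+o(Z,X)\bigr]\ \ge\ -4\eta Q.\qquad∎
\end{aligned}
$$

### 9.2 Guarantees of Algorithm 2 – Proof of Lemma 3

For $X\in\mathcal C$ we have $K\subseteq K_U(X)$. By the order of the scan, every discarded sum is covered by a kept one. The merge is thus valid, with $Y'=X'$ and $Y''=X''$.

Let $m\le\omega k$ be the dimension of the span of $K$. If $m=0$, one member of $\mathcal C$ is kept. Otherwise the sets $\sigma_U(Y)+\frac\eta2K$, over the kept $Y$, are pairwise disjoint and lie in $(1+\frac\eta2)K$. Comparing $m$-dimensional volumes, at most $(1+2/\eta)^m$ members are kept. There are $\Lambda^{O(k)}$ classes and $1/\eta=O(\Lambda)$, which gives the size bound.

Each membership test in $\eta K$ is a rational linear program of size polynomial in $|\mathcal C|$ and $N$. ∎

### 9.3 Guarantees of Algorithm 3 – Proofs of Lemmas 4 and 5

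*Proof of Lemma 4.* The vectors $m_j=\sigma_U(X^j)$ lie in a space of dimension at most $\omega$. By a spanner of an index set we mean the indices of a spanner of its vectors. One can be found by exhaustive search in time $d^{O(\omega)}\operatorname{poly}(N)$. Put

$$\theta=\frac{\eta}{12\omega^2\lceil\log 2d\rceil}.$$

Treat each column type separately, starting with the set $J$ of indices of that type. While $n=|J|\ge2\omega$, perform the following round.

1. Let $t=\lfloor n/(2\omega)\rfloor\ge n/(4\omega)$. For $i=1,\dots,t$, let $I_i$ be a spanner of $J\setminus(I_1\cup\dots\cup I_{i-1})$.
2. Let $R=J\setminus(I_1\cup\dots\cup I_t)$, and let $I_0$ be a spanner of $R$. Group the indices $j\in R$ by rounding the coordinates of $m_j$ in the basis $I_0$ down to multiples of $\theta$.
3. Replace $J$ by $I_1\cup\dots\cup I_t$, which has at most $n/2$ elements.

At the end, make each remaining index its own group. There are at most $\log k$ rounds, each creating at most $(2/\theta+2)^\omega$ groups. Summing over the column types gives $(\omega\Lambda)^{O(\omega)}$ groups.

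Fix $\varphi$, a round, and $j\in R$. The vector $m_{\varphi(j)}-m_j$ has coordinates of absolute value at most $\theta$ in the basis $I_0$. For each $1\le i\le t$, the vectors of $I_0$ have coordinates in $[-1,1]$ in the basis $I_i$. Hence $m_{\varphi(j)}-m_j$ has coordinates of absolute value at most $\omega\theta$ in each of the disjoint bases $I_1,\dots,I_t$. Averaging these $t$ representations gives

$$m_{\varphi(j)}-m_j=\sum_{b\in I_1\cup\dots\cup I_t}\alpha_{bj}m_b,\qquad|\alpha_{bj}|\le\frac{\omega\theta}t\le\frac{4\omega^2\theta}n.$$

Collect these coefficients, over all types and rounds, in a $k\times k$ matrix $\alpha$ whose other entries are zero. Then $\sigma_U(X^\varphi-X)=\sigma_U(X)\alpha$.

A round involves at most $n$ rows and $n$ columns of $\alpha$, so it adds at most $4\omega^2\theta$ to any absolute row or column sum. Different types involve disjoint rows and columns. All absolute row and column sums of $\alpha$ are therefore at most $\eta/3$.

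By the Birkhoff–von Neumann theorem, a nonnegative matrix with row and column sums at most one is a convex combination of partial permutation matrices. Apply this to the entrywise absolute value of $(3/\eta)\alpha$, and restore the signs. This writes $(3/\eta)\alpha$ as a convex combination of signed partial permutation matrices $\Pi$, each matching only indices of equal type.

Each $X\Pi$ uses every column of $X$ at most once, in a position of the same type. So $X\Pi\in\mathcal Z_U(X)$, and $\sigma_U(X)\alpha\in\frac\eta3K_U(X)$. ∎

*Proof of Lemma 5.* Whenever columns are permuted, we carry their groups and leaders along. This preserves $q$ and the conclusion of Lemma 4. Applying one permutation to two candidates preserves covering.

*Equal profiles.* Suppose $X$ and $Y$ have the same profile and $q(Y)\ge q(X)$. We show that a permutation of $Y$ covers $X$. Permute $Y$ so that corresponding groups and leaders occupy the same positions as in $X$. The two candidates now have the same type. Let $\varphi$ send each index to its leader, and write

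$$\sigma_U(Y-X)=\sigma_U(Y-Y^\varphi)+\sigma_U(Y^\varphi-X^\varphi)+\sigma_U(X^\varphi-X).$$

The first and last terms lie in $\frac\eta3K_U(X)$ by Lemma 4.

Corresponding leaders have equal cells. So the middle term is a combination of at most $\omega k$ matrices $\sigma_U(e_ie_j^\top)$, with $i\in U$ and coefficients of absolute value at most $\eta/(3\omega k)$. Only columns $j$ of nonzero type occur. For these $a_j,b_j\ge1$, so $e_ie_j^\top\in\mathcal Z_U(X)$. The middle term thus also lies in $\frac\eta3K_U(X)$, and $Y$ covers $X$.

*Validity.* Let $X'\Pi'$ and $X''\Pi''$ be permutations of stored candidates. Label each position in $[k]$ by the pair of groups occupying it. The numbers of positions with each label form a table, for which the algorithm formed a sum $X'+X''\Pi$.

The pair $(X',X''\Pi)$ has the same number of positions with each label. Hence there is a permutation $\Pi_0$ such that

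$$Y'=X'\Pi_0,\qquad Y''=X''\Pi\,\Pi_0$$

give every position the same label as $(X'\Pi',X''\Pi'')$.

Now $Y'$ differs from $X'\Pi'$ by a permutation within groups, so it covers $X'\Pi'$ by Lemma 4. Similarly, $Y''$ covers $X''\Pi''$. Finally, $Y'+Y''$ is a permutation of a sum that the algorithm formed. By the claim on equal profiles, it is covered by a permutation of a kept sum.

*Size and time.* The coordinates that define a cell lie in $[-dM,dM]$. There are thus $(d\Lambda)^{O(\omega)}$ possible triples, and

$$(d\Lambda)^{O(\omega G)}=\exp\bigl((\omega\Lambda)^{O(\omega)}\bigr)$$

profiles. Each pair of candidates has at most $(k+1)^{G^2}$ tables, and each sum is processed in time $d^{O(\omega)}\operatorname{poly}(N,\Lambda)$. Since $\log(k+1)\le\log 2d\le\Lambda$, these costs are within the stated bound. ∎

### 9.4 Guarantees of Algorithm 1 – Proof of Theorem 1

We first prove the guarantee for the general objective $q$.

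**Lemma 6.** *If all merges are valid, Algorithm 1 outputs $\overline X\in\mathcal X_k$ with $q(\overline X)\ge(1-\epsilon)\mathsf{OPT}$.*

*Proof.* Let $X_\star$ be optimal, and obtain $X^{(0)}$ by rounding the entries of $MX_\star$ toward zero. Its columns have at most $s$ nonzeros and norm at most $M$. The difference $MX_\star-X^{(0)}$ is disjoint, and its columns have at most $s$ nonzeros and norm at most $\sqrt s\le\delta M$. Since $\sqrt q$ is a seminorm, Lemma 7(a) gives

$$q(X^{(0)})\ge(1-\delta)^2M^2\mathsf{OPT}.$$

We construct candidates $X^{(\ell)}$ with $X^{(\ell)}_U\in\mathcal L_U^*$ for all $U\in\mathcal P_\ell$. This holds for $\ell=0$. Given $X^{(\ell-1)}$, validity supplies two rounds of replacements. First replace the restrictions to each pair $U',U''$ being merged by their covers $Y',Y''$. Then replace each $Y'+Y''$ by its cover in $\mathcal L^*_{U'\cup U''}$. Blocks that are not merged stay unchanged.

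There are $2h$ rounds in total, and $(1+\eta)^{2h}\le e^{\delta/2}\le1+\delta$. So Lemma 2 applies to each round, with the partition $\mathcal P_{\ell-1}$ or $\mathcal P_\ell$. It gives $X^{(h)}\in\mathcal F$ and

$$q(X^{(h)})\ge\bigl((1-\delta)^2-40h\eta\bigr)M^2\mathsf{OPT}\ge(1-12\delta)M^2\mathsf{OPT}.$$

The root list contains $X^{(h)}$, or, in the setting of Section 2.2, a permutation of it with the same value. The matrix chosen in step 3 is at least as good. By Lemma 7(c) and (a),

$$q(\overline X)\ge\frac{1-12\delta}{(1+\delta)^3}\,\mathsf{OPT}\ge(1-15\delta)\,\mathsf{OPT}\ge(1-\epsilon)\,\mathsf{OPT}.\qquad∎$$

*Proof of Theorem 1.* Lemma 1 gives a hierarchy with $\omega\le16w$, in time within both stated bounds. Algorithm 1 performs $d-1$ merges, starting from lists of length $O(d^2/\epsilon)$. Using Algorithm 2 for all merges gives the first time bound, by Lemma 3. Using Algorithm 3 gives the second, by Lemma 5. Run the two versions in alternation and stop when one finishes. Lemma 6 gives the approximation guarantee. ∎

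### 9.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let

$$\mathcal N=\{z\in\mathbb Z^r:0<\|z\|_2^2\le2r/\epsilon\}.$$

The unit cubes centered at these points lie in a ball of radius $(\sqrt2+\frac12)\sqrt{r/\epsilon}$. The unit ball has volume at most $(2\pi e/r)^{r/2}$, and $2\pi e(\sqrt2+\frac12)^2<64$. Hence $|\mathcal N|\le(8/\sqrt\epsilon)^r$. The set can be listed coordinate by coordinate, in polynomial time per point.

For a unit vector $c$, let $z$ be an integer point nearest to $Rc$, where $R=\sqrt{r/(2\epsilon)}$. Then $\|z-Rc\|_2\le\sqrt r/2<R$, so $z\in\mathcal N$. The squared sine of the angle between $z$ and $c$ is at most $r/(4R^2)=\epsilon/2$. Thus for every $x$ there is $z\in\mathcal N$ with

$$\langle V^\top x,z\rangle^2/\|z\|_2^2\ge(1-\epsilon/2)\|V^\top x\|_2^2.\tag{5}$$

For each $(z_1,\dots,z_k)\in\mathcal N^k$, put

$$A_j=B+Vz_jz_j^\top V^\top/\|z_j\|_2^2.$$

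Then $0\preceq A_j\preceq\overline A$, and the hierarchy of $B$ from Lemma 1 has width at most $16w+1$ for every $A_j$. Run Algorithm 1 with Algorithm 2 and accuracy $\epsilon/2$. Among all tuples, return the output with the best value for $\overline A$.

Apply (5) to each column of an optimal solution for $\overline A$. It shows that for some tuple, the maximum of $q$ is at least $1-\epsilon/2$ times the optimum for $\overline A$. By Lemma 6 and $A_j\preceq\overline A$, the returned matrix is a $(1-\epsilon)$-approximation for $\overline A$.

On $\mathcal X_k$, the objectives for $A$ and $\overline A$ differ by at most $k\|A-\overline A\|_2$. Using this once for the output and once for an optimal solution for $A$ proves the guarantee.

If $B=0$, every $A_j$ has rank at most one. Then $q$ is maximized exactly by one maximum weight bipartite matching [1, Lemma 1], which replaces Algorithm 1. ∎

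*Proof of Corollary 1.* Let $p=\lceil4/\epsilon\rceil$, and divide each connected component of the planar graph into breadth-first layers. For $0\le a<p$, let $U_a$ be the set of vertices whose layer is not congruent to $a$ modulo $p$. Any $p$ consecutive layers of a planar graph induce a graph of treewidth $O(p)$ [17, 18]. By Lemma 8, the PSD matrix $A^{(a)}$ obtained by zeroing the rows and columns outside $U_a$ has rank-width $r+O(p)$.

The average of $(X_\star)_{U_a}$ over $a$ is $(1-1/p)X_\star$. By convexity, for some $a$,

$$\operatorname{Tr}(X_\star^\top A^{(a)}X_\star)\ge(1-1/p)^2\mathsf{OPT}\ge(1-\epsilon/2)\mathsf{OPT}.$$

Apply Theorem 1 with accuracy $\epsilon/2$ to every $A^{(a)}$. Restrict each output to $U_a$ and apply Lemma 7(a) with $R=1$. The result is feasible, and its value for $A$ is at least the output's value for $A^{(a)}$. Return the best of these. ∎

### 9.6 Proof of Theorem 3

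Let $a_1,\dots,a_d$ be positive integers with sum $kT$, where $d=sk$ and $T$ is an integer. We ask whether $[d]$ can be partitioned into $k$ sets of size $s$, each with sum $T$. This is NP-complete for $k=2$ (Partition into equal cardinalities), and strongly NP-complete for $s=3$ (3-Partition) [19]. Put

$$A=vv^\top+\beta D,\qquad v_i=\sqrt{a_i},\qquad D=\operatorname{diag}(1-1/a_i),\qquad\beta=\frac1{k^2T^3}.$$

For a set $S$ of size $s$, write $a(S)=\sum_{i\in S}a_i$ and $u=v_S/\|v_S\|_2$. Then

$$f(S):=u^\top Au=a(S)+\beta-\beta s/a(S).$$

Let $x$ be a unit vector supported on $S$, and put $t=\sqrt{1-\langle x,u\rangle^2}$. The matrix $xx^\top-uu^\top$ has eigenvalues $t$ and $-t$, and otherwise zero. As $0\preceq D\preceq I$ and $a(S)\ge1$,

$$x^\top Ax\le f(S)-t^2+\beta t\le f(S)+\beta^2/4.$$

Any feasible supports extend to a partition $S_1,\dots,S_k$ into sets of size $s$. So $\mathsf{OPT}$ lies between $F$ and $F+k\beta^2/4$, where $F$ is the maximum of $\sum_jf(S_j)$ over such partitions. Since $\sum_ja(S_j)=kT$,

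$$\sum_jf(S_j)=\tau-\beta s\sum_j\frac{(a(S_j)-T)^2}{T^2a(S_j)},\qquad\tau=kT+\beta k-\frac{\beta sk}T.$$

A yes-instance has $\mathsf{OPT}\ge\tau$. In a no-instance the last sum is always at least $1/(kT^3)=k\beta$, so $\mathsf{OPT}\le\tau-\frac34k\beta^2$.

Rounding $v$ to $O(\log(kT))$ bits makes $A$ rational, preserves its form, and changes every objective value by at most $k\beta^2/8$. The two cases remain separated by a relative gap of at least $(kT)^{-O(1)}$. This proves the claim for $k=2$. For $s=3$ we may take $T$ polynomial in $d$, so an inverse polynomial $\epsilon$ distinguishes the two cases. ∎

## 10 Auxiliary Technical Lemmata

**Lemma 7.**

*(a) Let $Y$ be disjoint, with columns having at most $s$ nonzeros and norm at most $R$. Step 5 of Algorithm 1 turns $Y$ into a member of $\mathcal X_k$ of value at least $q(Y)/R^2$. In particular, $q(Y)\le R^2\mathsf{OPT}$.*

*(b) Every $Y\in\mathcal F$ satisfies $q(Y)\le5M^2\mathsf{OPT}$.*

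*(c) Applied to $Y\in\mathcal F$, step 4 gives a matrix of value at least $q(Y)/(1+\delta)^2$.*

*Proof.* (a) There are enough unused rows because $sk\le d$. Each column contributes a nonnegative amount, and normalization multiplies this amount by at least $1/R^2$.

(b) Split each column into two parts with at most $s$ nonzeros each. By (a) and the triangle inequality for $\sqrt q$, we get $q(Y)\le4(1+\delta)M^2\mathsf{OPT}\le5M^2\mathsf{OPT}$.

(c) Suppose $y=Y^j$ has $n>s$ nonzeros, and let $\hat y$ be the retained part. By the choice of entries, $\hat y^\top A_jy\ge(s/n)\,y^\top A_jy$. Cauchy–Schwarz gives $\hat y^\top A_j\hat y\ge(s/n)^2\,y^\top A_jy$, and $n\le(1+\delta)s$. ∎

**Lemma 8.** *For symmetric matrices:*

*(a) Rank-width does not depend on the diagonal, and adding a matrix of rank $r$ increases it by at most $r$.*

*(b) A matrix whose graph has treewidth $t$ has rank-width at most $t+1$.*

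*(c) Rank-width does not increase on passing to a principal submatrix, or to the inverse of a positive definite matrix.*

*Proof.* Part (a) holds cut by cut.

For (b), take a tree decomposition of width $t$ and maximum degree three in which each $i$ has its own leaf, with bag $\{i\}$. For each tree edge, the bag at either end meets every graph edge crossing the induced cut. The nonzeros of that off-diagonal block thus lie in at most $t+1$ rows and columns in total. Removing unlabeled leaves and suppressing vertices of degree two gives the rank decomposition.

For (c), a decomposition restricts to any subset of its leaves without increasing cut ranks. For the inverse, let $W=[d]\setminus U$. Then

$$A^{-1}[U,W]=-A[U,U]^{-1}A[U,W]\,S^{-1},$$

where $S$ is the Schur complement of $A[U,U]$. So $A$ and $A^{-1}$ have the same cut ranks. ∎
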